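\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\qed}{\hfill$\square$\medskip}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}

\begin{document}

\title{A note on the failure of concentration\\
for negatively associated random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that Lipschitz functions of negatively associated Bernoulli
variables need not be concentrated. For an absolute constant $c>0$ and all
large $n$, we construct $n$ negatively associated fair coins and two events
at Hamming distance at least $cn$, each of probability at least
$1/2-e^{-cn}$. This gives a negative answer to a question of Mossel recorded
by Pemantle and Peres. It also shows that Talagrand's inequality for
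empirical processes does not extend to negatively associated samples,
even for processes indexed by sets.
\end{abstract}

\vskip 5mm

\section{Introduction and the main lemma}

The starting point of this note is Panchenko's paper \cite{Pa} on Section 4
of Talagrand's \cite{Ta}, where concentration of empirical processes is
derived from an inequality for a distance $m(A,x)$ between a point and a
set. When every coordinate is a fair coin, so that $x\in\{0,1\}^n$, this
distance is
$$
m(A,x)=\frac12\inf\Bigl\{\sum_{i\leq n}\nu(y_i\neq x_i)^2 :
\nu \mbox{ a probability measure on } A\Bigr\},
$$
and Theorem 1 of \cite{Pa} states that the product measure $P$ satisfies
\begin{equation}
\int\exp\frac{1}{L}m(A,x)\,dP(x)\leq\frac{1}{P(A)}
\label{Tal}
\end{equation}
with $L=1.12$. We ask what remains of this when independence is replaced by
negative association.

Throughout, increasing means nondecreasing in each coordinate, $|x|$ is the
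number of ones in $x$, $d$ is the Hamming distance, and $Pf=\int f\,dP$.
A probability measure $P$ on $\{0,1\}^n$ is {\it negatively associated}
\cite{JP} if $\Cov_P(f,g)\leq 0$ for all increasing $f$ and $g$ that depend
on disjoint sets of coordinates. Under such a measure a sum
$\sum a_ix_i$ with $a_i\geq 0$ obeys the same Hoeffding and Bennett bounds
as in the independent case \cite{DR}, \cite{Sh}. Mossel asked whether every
function $f$ that is $1$-Lipschitz for $d$ satisfies
\begin{equation}
P(f-Pf\geq t)\leq c_0\exp(-c_1t^2/n)
\label{Mossel}
\end{equation}
with absolute constants $c_0,c_1>0$ (see Pemantle and Peres \cite{PP}).
Such a bound is known under stronger forms of negative dependence.
It was proved in \cite{PP} for strongly Rayleigh measures and by Garbe and
Vondr\'ak \cite{GV} under negative regression. Refinements for strongly
Rayleigh measures were given by Hermon and Salez \cite{HS} and by Adamczak
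and Polaczyk \cite{AP}. As far as we know, the case of negative association
has remained open. We show that the answer is negative.

\begin{theorem}
There is an absolute constant $c>0$ such that, for all large $n$, one can
find probability measures $P_1,\ldots,P_K$ on $\{0,1\}^n$ and sets
$A_1,\ldots,A_K$, where $K\geq e^{cn}$, with the following properties.
\begin{itemize}
\item[{\rm (a)}] Every convex combination of $P_1,\ldots,P_K$ is negatively
associated, and under it every coordinate is a fair coin.
\item[{\rm (b)}] $P_l(A_l)\geq 1-e^{-cn}$ for all $l$, and
$d(A_l,A_{l'})\geq cn$ for $l\neq l'$.
\end{itemize}
\end{theorem}

For example, take $P=(P_1+P_2)/2$. The $1$-Lipschitz function
$\min(d(x,A_1),cn)$ takes each of the values $0$ and $cn$ with probability
at least $1/2-e^{-cn}$. Its variance has the largest possible order $n^2$,
so (\ref{Mossel}) fails. Since $m(A,x)\geq d(x,A)^2/(2n)$, inequality
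(\ref{Tal}) for this $P$ and $A=A_1$ requires $L\geq c^2n/(2\log 9)$.
The consequence for empirical processes is given in Section 3.

The index $l$ will be stored as a coset of a linear code, in such a way
that in any partition of the coordinates into two groups one group carries
no information about $l$. Mixing over $l$ then creates no correlation
between the groups. This is the coset encoding of Ozarow and Wyner
\cite{OW}. As in \cite{TD}, we use the dual of one of Gallager's sparse
codes \cite{Ga}, and we need this sparse code to be intersecting in the
sense of \cite{CL}. The main difficulty is to make each $P_l$ negatively
associated. For this we will write a bit as the parity of the number of ones
in a long block. Increasing functions hardly notice this parity, so the
correlations it creates can be outweighed by a weak negative dependence
between blocks.

Let us describe one block. Given $0<\eta\leq 1/6$ and integers $q,R\geq 1$,
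set $w=2q+1$ and $b=2R+w$. For $0\leq j\leq w$, let $U_j$ be the uniform
measure on $\{x\in\{0,1\}^b:|x|=R+j\}$. For $k\in\F_2$ and
$\tau\in[-1,1]$, define the probability measure
$Q_{k,\tau}=\sum_{j=0}^w p_jU_j$, where
$$
p_0=\eta(2-\tau),\qquad p_w=\eta(2+\tau),
$$
and, for $1\leq j\leq 2q$,
$$
p_j=\begin{cases}
(1-5\eta)/q, & \mbox{if $j\equiv k\pmod 2$,}\\
\eta/q, & \mbox{otherwise.}
\end{cases}
$$
Deleting a uniformly chosen one transforms $U_{j+1}$ into $U_j$. Hence, for
increasing $f$, the sequence $U_jf$ is nondecreasing and
$\Delta f:=U_wf-U_0f\geq 0$. For such $f$ the definition gives
\begin{equation}
Q_{k,\tau}f=Q_{k,0}f+\eta\tau\,\Delta f
\label{affine}
\end{equation}
and
\begin{equation}
|Q_{0,\tau}f-Q_{1,\tau}f|
=\frac{1-6\eta}{q}\sum_{i=1}^q(U_{2i}f-U_{2i-1}f)\leq\frac{\Delta f}{q}.
\label{parity}
\end{equation}
Comparing the weights $p_j$, we also have, for all values of the parameters,
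\begin{equation}
Q_{k,\tau}\leq\eta^{-1}Q_{k',\tau'}.
\label{ratio}
\end{equation}
The main lemma says that a long block is negatively associated with a
definite margin.

\begin{lemma}
If $R$ is large enough in terms of $\eta$ and $q$ then, for all $k\in\F_2$
and $\tau\in[-1,1]$, and all increasing $f,g$ on $\{0,1\}^b$ that depend on
disjoint sets of coordinates,
\begin{equation}
\Cov_{Q_{k,\tau}}(f,g)\leq-\eta^2\,\Delta f\,\Delta g.
\label{margin}
\end{equation}
\end{lemma}
{\it Remark.} It is known that the number of ones under a negatively
associated measure need not have a log-concave law \cite{Mk}. Here the law
oscillates with period two, and the proof relies on the fact that none of
the weights $p_j$ vanishes.

\medskip
\noindent
{\it Proof.} We may assume that $R\geq w$ and that the two sets of
coordinates are nonempty and partition the block. Let $u,u'$ be their sizes
and let $Y,Y'$ be the numbers of ones in them. Given $(Y,Y')$, the two parts
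of the block are independent and uniform. We can therefore replace $f$ and
$g$ by their conditional averages, which are increasing functions of $Y$ and
of $Y'$. Both sides of (\ref{margin}) are bilinear and vanish on constants,
so it is enough to consider the indicators of
$$
B=\{Y\geq y\},\quad B'=\{Y'\geq y'\},\qquad
1\leq y\leq u,\quad 1\leq y'\leq u'.
$$
Write $Q=Q_{k,\tau}$, $\alpha_j=U_j(B)$, $\alpha_j'=U_j(B')$,
$\Delta=\alpha_w-\alpha_0$ and $\Delta'=\alpha_w'-\alpha_0'$.

If $y+y'\geq R+w+1$ then $Q(B\cap B')=0$ and
$$
\Cov_Q(1_B,1_{B'})=-Q(B)Q(B')\leq-p_w^2\alpha_w\alpha_w'
\leq-\eta^2\Delta\Delta'.
$$
If $y+y'\leq R+1$ then $Q(B\cup B')=1$, and the same computation for the
complements gives
$$
\Cov_Q(1_B,1_{B'})\leq-p_0^2(1-\alpha_0)(1-\alpha_0')
\leq-\eta^2\Delta\Delta'.
$$
In the remaining case $y+y'=R+j_0+1$ for some $1\leq j_0\leq w-1$, and we
need the following estimate. Below, $C_w$ denotes constants that depend
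only on $w$.

\medskip
\noindent
{\bf Statement.} {\it In this case
$\Delta\Delta'\leq C_wR^{-1/2}\min(\alpha_{j_0},\alpha_{j_0}')$.}

\medskip
\noindent
{\it Proof.} By symmetry it is enough to prove the bound with
$\alpha_{j_0}$. Deleting a uniformly chosen one shows that
\begin{equation}
\alpha_{j+1}-\alpha_j=\frac{y}{R+j+1}\,U_{j+1}(Y=y),
\label{delete}
\end{equation}
and similarly for $\alpha_j'$. With $\rho=\max_jU_j(Y'=y')$, this gives
$$
\Delta\leq\frac{wu}{R}\,\alpha_w,\qquad \Delta'\leq\frac{wu'}{R}\,\rho.
$$
Let $j_0\leq j<w$ and $t=R+j$. Then $t+1-y\geq y'\geq 1$ and
$(t+1)/(b-t)\leq 2$, so
$$
U_{j+1}(Y=y)=\frac{\binom{u}{y}\binom{u'}{t+1-y}}{\binom{b}{t+1}}
\leq\frac{2u'}{y'}\,\frac{\binom{u}{y}\binom{u'}{t-y}}{\binom{b}{t}}
\leq\frac{2u'}{y'}\,\alpha_j.
$$
By (\ref{delete}), $\alpha_{j+1}\leq(3u'/y')\alpha_j$ for these $j$.
Therefore
$$
\Delta\Delta'\leq\Gamma\alpha_{j_0},\quad\mbox{ where }\quad
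\Gamma=\frac{w^2uu'}{R^2}\Bigl(\frac{3u'}{y'}\Bigr)^w\rho.
$$
Recall that $u,u'\leq b\leq 3R$. Since $\binom{u}{i}\leq 2^u/\sqrt{u}$ for
all $i$, and $\binom{b}{R+j}\geq 2^b/(C_w\sqrt{R})$ for $0\leq j\leq w$,
we have $\rho\leq C_w\sqrt{R/(uu')}$. If $y'\geq u'/6$, it follows that
$$
\Gamma\leq C_w\sqrt{uu'}\,R^{-3/2}\leq C_wR^{-1/2}.
$$
Suppose that $y'<u'/6$. Under each $U_j$ the mean of $Y'$ is at least
$u'/3$, and Hoeffding's inequality for a sample of size $u'$ drawn without
replacement \cite{Ho} gives $\rho\leq e^{-u'/18}$. Then
$$
\Gamma\leq\frac{3w^2u'}{R}(3u')^we^{-u'/18}\leq\frac{C_w}{R},
$$
and the statement follows.
\qed

We return to Lemma 1. Under each $U_j$ the sum $Y+Y'$ is constant, so $1_B$
is an increasing and $1_{B'}$ a decreasing function of $Y$, and their
covariance is nonpositive. Under $U_{j_0}$ the two events are complementary.
Their covariance is then
$-\alpha_{j_0}\alpha_{j_0}'\leq-\frac12\min(\alpha_{j_0},\alpha_{j_0}')$.
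When $j$ is drawn with the weights $p_j$, the covariance of $\alpha_j$ and
$\alpha_j'$ is at most $\Delta\Delta'/4$. Since $p_{j_0}\geq\eta/q$,
conditioning on $j$ gives
$$
\Cov_Q(1_B,1_{B'})\leq
\Bigl(\frac14-\frac{\eta\sqrt{R}}{2qC_w}\Bigr)\Delta\Delta',
$$
which is at most $-\eta^2\Delta\Delta'$ for large $R$.
\qed

\section{The construction and the proof of Theorem 1}

We begin with the code. Put $r=501$, $D=100r$ and $\gamma=1/500$.

\begin{lemma}
For all large $N$ there are a set $V$ with $|V|\leq N$ and a finite family
$(S_a)_{a\in{\cal M}}$ of nonempty subsets of $V$, each of size at most $r$,
such that every point of $V$ lies in at most $D$ of them and the span
$H\subseteq\F_2^V$ of their indicators has the following properties.
\begin{itemize}
\item[{\rm (i)}] For every partition $V=V'\cup V''$, at least one of the
coordinate projections $H\to\F_2^{V'}$ and $H\to\F_2^{V''}$ is onto.
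\item[{\rm (ii)}] There are $K\geq 2^{\gamma N}$ cosets
$z_1+H,\ldots,z_K+H$ at pairwise Hamming distances greater than $\gamma N$.
\end{itemize}
\end{lemma}
{\it Proof.} Take $M=\lfloor 0.95N\rfloor$ independent vectors in
$\F_2^N$, each the sum of $r$ independent uniformly chosen basis vectors.
Since $r$ is odd, a fixed $y\in\F_2^N$ with $|y|\geq N/200$ is orthogonal
to each of them with probability
$$
\frac{1+(1-2|y|/N)^r}{2}\leq\frac{1+0.99^r}{2}\leq 2^{-0.99}.
$$
By the entropy bound for binomial sums, at most $2\cdot 2^{0.92N}$ vectors
have $|y|\leq N/3$ or $|y|\geq 2N/3$. For large $N$ we have
$0.99M\geq 0.94N$. We can therefore fix the $M$ vectors so that every $y$
orthogonal to all of them satisfies
$$
|y|<N/200\quad\mbox{ or }\quad N/3<|y|<2N/3.
$$
Those of the first kind form a subspace, since the sum of two of them has
fewer than $N/100$ ones. The union of the supports of a subspace has size
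twice the average of $|y|$ over it, which here is less than $N/100$.
Remove these coordinates, and also the coordinates that lie in more than
$D$ of the $M$ supports, of which there are at most $N/100$. Let $V$ be the
remaining set, so that $|V|\geq 0.98N$, and let $(S_a)$ be the nonempty
intersections of the $M$ supports with $V$.

Every nonzero $y\in\F_2^V$ orthogonal to $H$ now satisfies
$N/3<|y|<2N/3$. If neither projection in (i) were onto, there would be two
such vectors with disjoint supports. Their sum would have more than $2N/3$
ones, which is impossible.

For (ii), take a maximal family of cosets at pairwise distances greater
than $\gamma N$. Their $\gamma N$-neighbourhoods cover $\F_2^V$. A ball of
radius $\gamma N$ has at most $2^{0.021N}$ points and $|H|\leq 2^{0.95N}$,
so $K\geq 2^{(0.98-0.95-0.021)N}\geq 2^{\gamma N}$.
\qed

Next we fix the remaining constants, in this order:
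\begin{equation}
\eta=\frac{\gamma}{30},\quad \eps=\frac{1}{2(D+1)},\quad
\Lambda=\eta^{-r},\quad \theta=\frac{\eps\eta}{r\Lambda},\quad
q=\Bigl\lceil\frac{\Lambda^2}{\theta^2}\Bigr\rceil.
\label{constants}
\end{equation}
We then take $R$ from Lemma 1. None of these numbers, and hence not the
block length $b$, depends on $N$.

Given $z\in\F_2^V$, we define the law $P_z$ of a string
$x=(X_v,s_v)_{v\in V}$, where $X_v\in\{0,1\}^b$ is a block and $s_v$ is a
single bit. Let ${\cal A}$ be the disjoint union of ${\cal M}$ and $V$, and
put $S_v=\{v\}$ for $v\in V$. For every $a\in{\cal A}$ take a fair bit
$\xi_a$ and a random position $T_a$, all independent. If $a\in{\cal M}$
then $T_a$ is uniform on $S_a$, and if $a\in V$ then $T_a$ is uniform on
$\{a,*\}$, where $*$ is an extra symbol. Over $\F_2$, define
$$
h=z+\sum_{a\in{\cal M}}\xi_a1_{S_a},\qquad k_v=h_v+\xi_v,
$$
so that $h$ is uniform on $z+H$. Over the reals, define
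\begin{align*}
\tau_v&=\eps\sum_{a\in{\cal A}:\,v\in S_a}
\bigl(1\{T_a=v\}-\Pr(T_a=v)\bigr),\\
\pi_v&=\eta+(1-3\eta)\xi_v+\eta\,1\{T_v=*\}.
\end{align*}
Then $|\tau_v|\leq 1/2$ and $\eta\leq\pi_v\leq 1-\eta$. Conditionally on
$(\xi,T)$, the string $x$ is drawn from the product measure
\begin{equation}
\mu_{k,\tau,\pi}=\bigotimes_{v\in V}
\bigl(Q_{k_v,\tau_v}\otimes\mathrm{Bernoulli}(\pi_v)\bigr).
\label{product}
\end{equation}
Since $k_v$ is a fair bit and $\E\tau_v=0$, we have $\E|X_v|=b/2$. The
coordinates of $X_v$ are exchangeable and $\E\pi_v=1/2$, so every
coordinate is a fair coin under $P_z$.

\begin{lemma}
For every $z\in\F_2^V$ the measure $P_z$ is negatively associated.
\end{lemma}
{\it Proof.} Let $I,J$ be a partition of the coordinates, and let $f$ and
$g$ be increasing functions of $x_I$ and $x_J$. For arbitrary parameters
$k\in\F_2^V$, $\tau\in[-1,1]^V$ and $\pi\in[\eta,1-\eta]^V$, set
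$$
F(k,\tau,\pi)=\mu_{k,\tau,\pi}f,\qquad G(k,\tau,\pi)=\mu_{k,\tau,\pi}g.
$$

{\it Step 1. Separating the two sides.} Let $(\sigma_a)_{a\in{\cal A}}$ be
independent uniform signs, independent of $(\xi,T)$, and let
$$
\zeta_v=\eps\sum_{a\in{\cal A}}\sigma_a1\{T_a=v\}.
$$
Given $(\xi,T)$, each sign enters at most one $\zeta_v$, so the $\zeta_v$
are independent and symmetric, and $|\zeta_v|\leq 1/2$. Put
$$
\tilde F=F(k,\tau+\zeta,\pi),\qquad \tilde G=G(k,\tau-\zeta,\pi).
$$
We claim that
\begin{equation}
\Cov_{P_z}(f,g)\leq\Cov(\tilde F,\tilde G).
\label{separate}
\end{equation}
Fix $(\xi,T)$ and write $Q_v=Q_{k_v,\tau_v}$. Let $\tilde Q_v$ be the law
of a block obtained by first drawing $\zeta_v$ and then drawing the
coordinates in $I$ and those in $J$ independently, from the corresponding
marginals of $Q_{k_v,\tau_v+\zeta_v}$ and $Q_{k_v,\tau_v-\zeta_v}$. If
$\varphi$ and $\psi$ are increasing functions of these two parts of the
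block then, by (\ref{affine}) and Lemma 1,
$$
\tilde Q_v(\varphi\psi)
=Q_v\varphi\,Q_v\psi-\eta^2(\E_\sigma\zeta_v^2)\,\Delta\varphi\,\Delta\psi
\geq Q_v(\varphi\psi).
$$
This applies to $f$ and $g$ when all coordinates outside the block are
fixed. Replacing the factors $Q_v$ of (\ref{product}) by $\tilde Q_v$ one
at a time, and using the independence of the $\zeta_v$, we obtain
$$
\mu_{k,\tau,\pi}(fg)\leq\E_\sigma(\tilde F\tilde G).
$$
Since $F$ and $G$ are affine in each $\tau_v$, we also have
$\E_\sigma\tilde F=\mu_{k,\tau,\pi}f$ and
$\E_\sigma\tilde G=\mu_{k,\tau,\pi}g$. Averaging over $(\xi,T)$ proves
(\ref{separate}).

{\it Step 2. Reduction to one index.} The functions $\tilde F$ and
$\tilde G$ depend on the independent triples
$\omega_a=(\xi_a,T_a,\sigma_a)$. Order ${\cal A}$ and let $\omega'$ be an
independent copy of $\omega$. The martingale decomposition of the
covariance reads
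$$
\Cov(\tilde F,\tilde G)=\sum_{a\in{\cal A}}\E\,\Cov_{\omega_a}
\bigl(\tilde F(\omega_{<a},\omega_a,\omega_{>a}),\,
\tilde G(\omega_{<a},\omega_a,\omega'_{>a})\bigr).
$$
So we fix $a$ and give all other triples arbitrary values, not necessarily
the same in $\tilde F$ and in $\tilde G$. It is enough to show that the
covariance in $\omega_a$ is nonpositive.

The triple $\omega_a$ affects at most $r$ factors of (\ref{product}): the
blocks $X_v$ with $v\in S_a$ and, if $a\in V$, the bit $s_a$. We call their
parameters local. Let $\Delta_vF$ be the integral of $f$ against
(\ref{product}) with the factor of $X_v$ replaced by $U_w-U_0$. Let
$\partial F=\partial F/\partial\pi_a$ if $a\in V$, and $\partial F=0$ if
$a\in{\cal M}$. Each of these quantities is the integral of a nonnegative
function against the remaining factors. Inequality (\ref{ratio}) also holds
for Bernoulli laws with parameters in $[\eta,1-\eta]$. Hence each quantity
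changes by a factor of at most $\Lambda$ when the local parameters are
changed. Evaluate
$$
\Sigma_F=\sum_{v\in S_a}\Delta_vF+\partial F
$$
at one fixed choice of the local parameters, and define $\Delta_vG$,
$\partial G$ and $\Sigma_G$ in the same way. A single bit cannot lie in both
$I$ and $J$, so at least one of $\partial F$ and $\partial G$ vanishes
identically.

{\it Step 3. The contribution of $(T_a,\sigma_a)$.} Notice that
$$
\tau_v\pm\zeta_v=\eps\sum_{a'\in{\cal A}:\,v\in S_{a'}}
\bigl((1\pm\sigma_{a'})1\{T_{a'}=v\}-\Pr(T_{a'}=v)\bigr).
$$
Write $\tilde F=F_0+F_1$, where $F_0$ is obtained by replacing all
indicators $1\{T_a=\cdot\}$ by zero. This keeps the parameters in their
allowed range, and $F_0$ depends only on $\xi_a$. By (\ref{affine}),
$$
F_1=2\eps\eta\sum_{v\in S_a}1\{T_a=v,\ \sigma_a=1\}\,\Delta_vF
+\eta\,1\{T_a=*\}\,\partial F,
$$
with $\Delta_vF$ and $\partial F$ evaluated at the parameters of $F_0$.
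Similarly $\tilde G=G_0+G_1$, with $\sigma_a=-1$ in place of $\sigma_a=1$.
It follows that $F_1G_1=0$. Every possible value of $T_a$ has probability
at least $1/r$, so $\E(F_1|\xi_a)\geq\theta\Sigma_F$ and
$\E(G_1|\xi_a)\geq\theta\Sigma_G$. Thus
\begin{equation}
\Cov_{\omega_a}(\tilde F,\tilde G\,|\,\xi_a)
=-\E(F_1|\xi_a)\,\E(G_1|\xi_a)\leq-\theta^2\Sigma_F\Sigma_G.
\label{gain}
\end{equation}

{\it Step 4. The contribution of $\xi_a$.} With $(T_a,\sigma_a)$ fixed,
changing $\xi_a$ flips $k_v$ for $v\in S_a$ and, if $a\in V$, moves $\pi_a$
by less than $1$. Making these changes one at a time and using
(\ref{parity}), we see that $\tilde F$ changes by at most
$\Lambda\Sigma_F$, and by at most $\Lambda\Sigma_F/q$ if $\partial F$
vanishes identically. The same holds for $\tilde G$, and the better bound
applies to at least one of the two. Therefore
$$
\Cov\bigl(\E(\tilde F|\xi_a),\E(\tilde G|\xi_a)\bigr)
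\leq\frac{\Lambda^2}{4q}\,\Sigma_F\Sigma_G.
$$
Together with (\ref{gain}) and the choice of $q$ in (\ref{constants}), this
gives
$$
\Cov_{\omega_a}(\tilde F,\tilde G)\leq
\Bigl(\frac{\Lambda^2}{4q}-\theta^2\Bigr)\Sigma_F\Sigma_G\leq 0,
$$
and the lemma is proved.
\qed

\noindent
{\it Proof of Theorem 1.} Take $N=\lfloor n/(b+1)\rfloor$ and
$P_l=P_{z_l}$, with $z_1,\ldots,z_K$ from Lemma 2. This uses
$(b+1)|V|\leq n$ coordinates, and we fill the others with independent fair
coins. They do not affect negative association, since they can be
integrated out of $f$ and $g$ separately, and we ignore them below.

To prove (a), let $I,J$ be a partition of the coordinates and let
$V'=\{v:s_v\mbox{ is a coordinate in }I\}$. By Lemma 2(i), after exchanging
$I$ and $J$ if necessary, the projection of $H$ to $\F_2^{V'}$ is onto.
Then $(h_v)_{v\in V'}$ is uniform on $\F_2^{V'}$ for every $z$. Because of
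the bits $(\xi_v)_{v\in V}$, the vector $k$ is uniform on $\F_2^V$, and
$k$, $h$ and $T$ are independent. The conditional law of $x_I$ given
$(\xi,T)$ is determined by $k$, $T$ and the bits $\xi_v=k_v+h_v$ with
$v\in V'$. Consequently the law of $x_I$ under $P_z$ does not depend on $z$.

Now let $P=\sum_l\lambda_lP_l$ be a convex combination, and let $f,g$ be
increasing functions of $x_I$ and $x_J$. Since $P_lf=Pf$ for all $l$,
Lemma 3 gives
$$
P(fg)=\sum_l\lambda_lP_l(fg)\leq\sum_l\lambda_l\,P_lf\,P_lg=Pf\,Pg.
$$
We have already seen that the coordinates are fair coins.

To prove (b), define $\Phi(x)\in\F_2^V$ by
$$
\Phi(x)_v=s_v+|X_v|-R\pmod 2,
$$
and let $A_l=\{x:d(\Phi(x),z_l+H)\leq\gamma N/3\}$. Changing one coordinate
of $x$ changes at most one coordinate of $\Phi(x)$, so Lemma 2(ii) gives
$d(A_l,A_{l'})>\gamma N/3$ for $l\neq l'$. Given $(\xi,T)$, the parity of
$|X_v|-R$ differs from $k_v$ with probability at most $5\eta$, and
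$s_v\neq\xi_v$ with probability at most $2\eta$. The events
$\{\Phi(x)_v\neq h_v\}$ are therefore conditionally independent, each with
probability at most $7\eta=7\gamma/30$. Since $h\in z_l+H$, Hoeffding's
inequality gives
$$
P_l(A_l)\geq 1-\exp(-\gamma^2N/50).
$$
As $K\geq 2^{\gamma N}$ and $b$ is an absolute constant, the theorem holds
with a sufficiently small absolute constant $c$.
\qed

\section{One counterexample for empirical processes}

Let us view $\{i:x_i=1\}$ as a sample from the population
$\{1,\ldots,n\}$ in which every unit is included with probability $1/2$.
Given a family ${\cal C}$ of subsets of the population, consider
$$
Z(x)=\max_{C\in{\cal C}}\sum_{i\in C}\Bigl(\frac12-x_i\Bigr).
$$
This is the counterpart, for such samples, of the supremum over nonnegative
functions in Theorem 2 of \cite{Pa}. If the $x_i$ are independent then, by
(\ref{Tal}), $Z$ deviates from its median by at most the order of
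$\sqrt{n}$, for every ${\cal C}$. If they are negatively associated then,
by the definition,
$\E\prod_{i\in C}e^{sx_i}\leq\prod_{i\in C}\E e^{sx_i}$ for all real $s$,
so each single sum still satisfies
\begin{equation}
P\Bigl(\Bigl|\sum_{i\in C}\Bigl(\frac12-x_i\Bigr)\Bigr|\geq t\Bigr)
\leq 2e^{-2t^2/n}.
\label{single}
\end{equation}
The law of the maximum, on the other hand, can be prescribed almost freely
on an interval whose length is proportional to $n$.

\begin{theorem}
There is an absolute constant $\delta>0$ such that, for all large $n$, one
can find a family ${\cal C}$ and an integer $n_0$ with the following
property. For every probability distribution $\lambda$ on
$\{1,\ldots,\lfloor\delta n\rfloor\}$ there is a negatively associated
measure on $\{0,1\}^n$, with fair coins as coordinates, under which the law
of $2Z-n_0$ is within total variation distance $3e^{-\delta^2n}$ of
$\lambda$.
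\end{theorem}
{\it Proof.} In the notation of Theorem 1, let $\delta=c/10$ and
$n_0=\lfloor(1/2-2\delta)n\rfloor$. For $1\leq l\leq\delta n$, set
$$
A_l'=\bigl\{y\in A_l:\bigl||y|-n/2\bigr|\leq\delta n\bigr\}.
$$
By Theorem 1 and (\ref{single}), $P_l(A_l')\geq 1-3e^{-\delta^2n}$. Let
${\cal C}_l$ consist of all sets of size $n_0+l$ on which some $y\in A_l'$
vanishes, and let ${\cal C}$ be the union of the ${\cal C}_l$. We will show
that $2Z=n_0+l$ on $A_l'$. The measure $\sum_l\lambda(l)P_l$ then has the
required properties.

Let $x\in A_l'$, and note that $2Z(x)$ is the maximum of
$|C|-2\sum_{i\in C}x_i$. On ${\cal C}_l$ this expression is at most
$n_0+l$. This value is attained, because $x$ has at least
$(1/2-\delta)n\geq n_0+l$ zeros. Now let $C\in{\cal C}_{l'}$ with
$l'\neq l$, and let $y\in A_{l'}'$ vanish on $C$. The number of indices
with $x_i=1$ and $y_i=0$ is
$$
\frac{d(x,y)+|x|-|y|}{2}\geq\frac{10\delta n-2\delta n}{2}=4\delta n.
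$$
Since $|C|\geq(1/2-2\delta)n$, at most $3\delta n$ zeros of $y$ lie outside
$C$. Hence $\sum_{i\in C}x_i\geq\delta n$ and
$$
|C|-2\sum_{i\in C}x_i\leq n_0-\delta n<n_0+l,
$$
as needed.
\qed

{\it Remark.} If $\lambda$ gives mass $1/2$ to each end of its range, the
variance of $Z$ is of order $n^2$, while the variance parameters in
Talagrand's inequality, including the term $\E Z$, are at most of order $n$.
Thus no choice of absolute constants extends that inequality, centered at
the mean or at a median, to negatively associated samples. The constants
$c$ and $\delta$ given by our proof are extremely small, and we have not
tried to improve them. The sample size $|x|$ in our construction is random,
and the proof does not cover negatively associated samples of a fixed size.

\end{document}
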